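# Limits of Mode Elimination by Set-Valued Observers under Persistent Sparse Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far residual-based mode elimination can be improved for linear systems with a constant hidden attack mode and bounded-norm noise. We consider attacks that keep a minimum magnitude on each of their $\rho$ channels at every step, and observers that never discard a compatible mode. Let $\alpha^*$ be the critical magnitude above which some such observer eliminates all false modes. We prove that thresholding least-squares residuals comes within a factor $\rho\tau$ of $\alpha^*$ whenever the effective memory $\tau$ of the residuals is finite. This factor is attained up to an absolute constant. Approximating $\alpha^*$ within $(\rho\tau)^{1-\varepsilon}$ is NP-hard for each fixed $\rho$ and PSPACE-hard for unbounded $\rho$, already with two modes and nilpotent dynamics. On some systems, going 1% below the magnitude certified by the thresholds raises the required number of time steps from two to a number exponential in the state dimension. Finally, mode detectability at a prescribed magnitude is undecidable for a family of fixed dimension in which one of two actuators is attacked.

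## I. Introduction

An operator who suspects false data injection needs to know which sensors and actuators are compromised. Khajenejad and Yong [1] treat each candidate set of channels as a hidden mode, and discard a mode once its residual exceeds what bounded noise could explain. They ask for conditions that guarantee the elimination of all false modes, a property they call mode detectability. This paper asks whether another observer could locate much weaker attacks, and whether sufficient conditions for mode detectability can be made necessary, or nearly so.

*Literature review.* Without noise, resilience to sparse attacks is characterized by observability conditions [3], [4]. Checking sparse observability is coNP-hard [5], a difficulty that comes from the number of possible attack supports. With bounded noise, residual tests underlie the estimator in [6] and the mode observers in [1], [2].

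In fault diagnosis, minimum detectable fault magnitudes have been derived for interval observers [7], [8]. These magnitudes describe a given observer rather than all observers. Observer-independent conditions are given in [9], [10], where distinguishability of switched affine models over a *given* horizon is reduced to mixed-integer programming. To judge whether any finite horizon suffices, [10] proposes increasing the horizon until an index reaches a plateau. Related questions are undecidable for piecewise affine dynamics [11]. We know of no earlier undecidability or inapproximability result for the minimum identifiable attack magnitude in a linear time-invariant plant with two constant modes.

*Contributions.* We consider attacks whose $\rho$ entries have magnitude at least $\alpha$ at every step, and observers that keep every mode compatible with some unknown input. Let $\bar\alpha$ be the magnitude certified by applying the triangle-inequality threshold of [1] to least-squares residuals.

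1. If the effective memory $\tau$ of these residuals is finite, no such observer guarantees elimination below $\bar\alpha/(\rho\tau)$ (Theorem 1). This is sharp up to an absolute constant for every $\rho$ and arbitrarily large $\tau$ (Theorem 3).
2. There are two-mode systems on which elimination is possible far below $\bar\alpha$, but already takes exponentially many steps at $0.99\bar\alpha$ (Theorem 2).
3. The exponent of $\rho\tau$ cannot be lowered by a polynomial-time condition unless P = PSPACE, nor for any fixed $\rho$ unless P = NP (Corollary 1).
4. No algorithm decides mode detectability at a prescribed magnitude, even for $\rho=1$, two modes and nilpotent dynamics of fixed dimension (Theorem 4).

Our residuals are parity relations in the sense of [12], rather than the $\mathcal H_\infty$ observer residuals of [1]. The lower bounds cover both. The sign choice in Theorem 1 is Bang's lemma from the plank problem [13] (see also [14]). The reductions use dynamic satisfiability [15], counter machines [16], [11], and the big-M encoding of logic by inequalities [17].

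*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, $v(i)$ is the $i$th entry of $v$, and $y_{0:K}$ stacks $y_0,\dots,y_K$. Linear forms are identified with row vectors. Inputs to algorithms are rational and written in binary.

## II. Problem Statement

Consider the model of [1],
$$
\begin{aligned}
x_{k+1}&=Ax_k+G^qd_k+w_k,\\
y_k&=Cx_k+H^qd_k+v_k,
\end{aligned}\tag{1}
$$
with $x_k\in\mathbb R^n$ and $d_k\in\mathbb R^\rho$. We call $(x_0,w,v)$ the *noise*. It is *admissible* if
$$\|x_0\|\le\delta_0,\qquad \|w_k\|\le\eta_w,\qquad \|v_k\|\le\eta_v,$$
where the three bounds are positive. Known inputs are taken to be the same in all modes. They and the initial estimate have been removed by linearity.

A *channel* is a vulnerable actuator or sensor. A *mode* $q$ is a set of $\rho$ channels, whose columns form $G^q$ and $H^q$. The true mode is constant and belongs to a given family of at least two modes.

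A mode is *compatible* with $y_{0:K}$ if it produces $y_{0:K}$ for some admissible noise and some real input $d$. A mode observer is *sound* if it never eliminates a mode compatible with the data seen so far. This is the design requirement in [1]. We do not restrict the observer's structure, memory or running time.

**Remark 1.** Condition (ii) of [1, Theorem 4] asks only for unlimited attack energy and distinct output projections. This cannot suffice. In a mode that attacks only sensors, a small constant attack with $v_k=-H^qd_k$, $x_0=0$ and $w=0$ has unlimited energy and gives zero output. Two such modes are then indistinguishable. We therefore use a quantitative form of the assumption in [1] that all $\rho$ entries of every $d_k$ are nonzero.

**Definition 1 (Mode Detectability).** An attack is *$\alpha$-persistent* if $|d_k(i)|\ge\alpha$ for all $k$ and $i$. Let $K(\alpha)$ be the least $K$ such that, for every true mode, admissible noise and $\alpha$-persistent attack, no false mode is compatible with $y_{0:K}$. Set $K(\alpha)=\infty$ if there is no such $K$. The system is *$\alpha$-mode detectable* if $K(\alpha)<\infty$. Its *critical magnitude* is
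$$\alpha^*\triangleq\inf\{\alpha>0: K(\alpha)<\infty\}.$$

No sound observer guarantees elimination before time $K(\alpha)$, and the observer that discards exactly the incompatible modes attains this time. The function $K(\alpha)$ is nonincreasing.

**Problem 1.** For system (1):

1. Determine how far $\alpha^*$ can lie below the magnitude certified by residual thresholds.
2. Determine the cost, in measurements and computation, of closing this gap.
3. Determine whether $\alpha$-mode detectability has a checkable necessary and sufficient condition.

## III. Residual Thresholds and the Best Possible Observer

### A. Indistinguishable Trajectories

**Definition 2 (Masks).** Let $q\ne q'$. A *mask* for $(q,q')$ with level $\alpha$ and horizon $K$ consists of noise within twice the admissible bounds and an attack $e$ on the channels in $q\cup q'$ such that $y_{0:K}=0$ and
$$|e_k(i)|\ge\alpha\qquad\text{for all } k\le K,\ i\in q\setminus q'.$$

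**Lemma 1.** $K(\alpha)>K$ if and only if some pair of modes has a mask with level $\alpha$ and horizon $K$.

*Proof.* If an $\alpha$-persistent trajectory of $q$ and a trajectory of $q'$ have the same output, their difference is a mask.

Conversely, give half of the noise of a mask to $q$ and minus half to $q'$. Set $d=e$ on $q\setminus q'$ and $d'=-e$ on $q'\setminus q$. On $q\cap q'$, set $d=\alpha$ and $d'=\alpha-e$. The two outputs agree up to time $K$, and $d$ extends to an $\alpha$-persistent attack. ∎

### B. Least-Squares Residuals and Thresholds

Fix $q\ne q'$ and $K$. Let $t$ stack the blocks $x_0/\delta_0$, $w_k/\eta_w$ for $k<K$, and $v_k/\eta_v$ for $k\le K$. Write $t[b]$ for block $b$, so that admissibility means $\|t[b]\|\le1$ for all $b$. For attacks $e$ on $q\cup q'$,
$$y_{0:K}=\mathbb Tt+\mathbb De,$$
where $\mathbb T$ has full row rank because $\eta_v>0$.

Call $j=(k,i)$, with $k\le K$ and $i\in q\setminus q'$, *estimable* if some $\lambda$ satisfies $\lambda^\top\mathbb De=e_k(i)$ for all $e$. Among these vectors, let $\lambda_j$ minimize $\|\mathbb T^\top\lambda\|$, and put $a_j\triangleq\mathbb T^\top\lambda_j\neq0$. The residual and its threshold are
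$$r_j\triangleq\lambda_j^\top y_{0:K}=e_k(i)+a_j^\top t,\qquad \delta_j\triangleq\sum_b\|a_j[b]\|.\tag{2}$$
If $q'$ is compatible, then $|r_j|\le\delta_j$. It is therefore sound to eliminate $q'$ when $|r_j|>\delta_j$.

**Definition 3.** The *certified magnitude* is
$$\bar\alpha\triangleq\max_{q\ne q'}\ \inf_{K,j}\,2\delta_j,$$
with $\inf\emptyset=\infty$. The *effective memory* is the least $\tau\in[1,\infty]$ such that
$$\sum_{k:\,(k,i)\text{ estimable}}\frac{\delta_{(k,i)}\,\|a_{(k,i)}[b]\|}{\|a_{(k,i)}\|^2}\le\tau\tag{3}$$
for all pairs $(q,q')$, horizons $K$, channels $i\in q\setminus q'$ and blocks $b$.

To interpret $\tau$, suppose that the $a_{(k,i)}$ were time shifts of one vector with $\nu$ nonzero blocks. By the Cauchy–Schwarz inequality, the sum in (3) would be at most $\nu$. The next result, proved in the Appendix, gives a broad class with finite memory.

**Proposition 1.** Suppose that $A$ is Schur stable, only sensors are attacked, and the columns of the channels in $q\cup q'$ are linearly independent for every pair of modes. Then $\tau<\infty$.

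### C. A Lower Bound for All Sound Observers

**Theorem 1.** Every system (1) satisfies $\alpha^*\le\bar\alpha$. If $\tau<\infty$, then also
$$\alpha^*\ge\frac{\bar\alpha}{\rho\tau}.$$

*Proof.* Let $\alpha>\bar\alpha$. Each pair $(q,q')$ has a residual with $2\delta_j<\alpha$. Under an $\alpha$-persistent attack in mode $q$, we have $|r_j|\ge\alpha-\delta_j>\delta_j$, so $q'$ is incompatible. There are finitely many pairs, hence $K(\alpha)<\infty$.

For the lower bound, take a pair attaining $\bar\alpha$, any finite $\alpha$ with $0<\alpha\le\bar\alpha/(\rho\tau)$, and any $K$. By Lemma 1, it suffices to construct a mask.

For estimable $j$, let $g_j=\alpha a_j/\|a_j\|^2$. Following [13], choose signs $\sigma_j\in\{-1,1\}$ that maximize the norm of $t=\sum_j\sigma_jg_j$. If no index is estimable, take $t=0$. Since $\|t-2\sigma_jg_j\|\le\|t\|$, we have $\sigma_jg_j^\top t\ge\|g_j\|^2$. Thus
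$$|a_j^\top t|\ge\alpha\quad\text{for every estimable }j.\tag{4}$$
Using $2\delta_j\ge\bar\alpha$ and summing (3) over at most $\rho$ channels,
$$\|t[b]\|\le\frac{2\alpha}{\bar\alpha}\sum_j\frac{\delta_j\|a_j[b]\|}{\|a_j\|^2}\le\frac{2\alpha\rho\tau}{\bar\alpha}\le2 .$$

Optimality of $\lambda_j$ gives $z^\top\mathbb Ta_j=0$ for all $z\in\ker\mathbb D^\top$. Hence every $\mathbb Ta_j$, and therefore $\mathbb Tt$, lies in the range of $\mathbb D$. Choose $e$ with $\mathbb Tt+\mathbb De=0$. By (2) and (4), all estimable entries of $e$ have magnitude at least $\alpha$.

An entry is estimable exactly when it vanishes identically on $\ker\mathbb D$. A real vector space is not a finite union of proper subspaces, so some vector in $\ker\mathbb D$ is nonzero at all non-estimable indices. Adding a large multiple of it to $e$ makes those entries at least $\alpha$ in magnitude. This changes neither the output nor the estimable entries, and gives the mask. ∎

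## IV. Mode Detectability below the Certified Magnitude

Theorem 1 leaves room for an improvement by a factor $\rho\tau$. We now show that this room exists and determine obstacles to using it. Lemma 2 and Theorems 2–4 are proved in the Appendix.

### A. Delay and Approximation

A *twin-sensor system* has two identical groups of $\rho$ sensors, one of which is attacked:
$$C=\begin{bmatrix}\bar C\\ \bar C\end{bmatrix},\qquad H^1=\begin{bmatrix}I\\0\end{bmatrix},\qquad H^2=\begin{bmatrix}0\\I\end{bmatrix},\qquad G^1=G^2=0 .$$
There are only two modes, so no difficulty can come from enumerating supports. If $A$ is nilpotent, both modes are strongly detectable, as assumed in [1].

Here $\mathbb D=I$. Writing $\bar C_i$ for row $i$ of $\bar C$, we have $r_{(k,i)}=y_k(i)$ and
$$\delta_{(k,i)}=\delta_0\|\bar C_iA^k\|+\eta_w\sum_{h<k}\|\bar C_iA^h\|+\eta_v.\tag{5}$$
By symmetry, a mask of level $\alpha$ and horizon $K$ exists exactly when noise within twice the bounds can keep all attack-free readings of the first group at least $\alpha$ in magnitude up to time $K$.

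Our constructions rest on the fact that a sequence with small increments cannot change sign without coming close to zero. Let $\Phi(z,z')$ be a 3-CNF formula with $\mu$ clauses in $z,z'\in\{0,1\}^p$, where $p\le3\mu$ and literals may repeat. A *path with $T$ steps* is a sequence $z_0,\dots,z_T$ such that $\Phi(z_{k-1},z_k)$ holds for $1\le k\le T$.

**Lemma 2.** Let $\Gamma\ge2$ be an integer, $m=2+p+3\mu$ and $\Lambda=600m$. In time polynomial in $\mu$ and $\Gamma$, one can construct $R=O(\mu^2\Gamma)$ rational linear forms $f_r$ on $\mathbb R^m\times\mathbb R^m$, with $f_1(\xi,\xi')=\xi'(1)$ and $2\le\|f_r\|\le2\Lambda$ for $r\ge2$, such that the following hold for every $T\ge1$.

(a) If $\Phi$ has a path with $T$ steps, there are $\xi_0,\dots,\xi_T$ in the unit ball, with $\|(\xi_0,\xi_1)\|\le1$, such that $|f_r(\xi_{k-1},\xi_k)|\ge0.995$ for all $r$ and $1\le k\le T$.

(b) If $\xi_0,\dots,\xi_T$ lie in the unit ball and $|f_r(\xi_{k-1},\xi_k)|\ge1/(2\Gamma)$ for all $r$ and $1\le k\le T$, then $\Phi$ has a path with $T$ steps.

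**Theorem 2 (Short Memory).**

(i) For all integers $B\ge1$ and $\Gamma\ge2$, there is a twin-sensor system with $A^2=0$, $\tau\le4$, $n=O(B)$ and $\rho=O(B^2\Gamma)$ such that $K(\alpha)\le1$ for $\alpha>\bar\alpha$, while
$$2^B-1\le K(\alpha)\le2^B+1\qquad\text{for }\ \bar\alpha/\Gamma\le\alpha\le0.99\bar\alpha .$$

(ii) Fix $\varepsilon\in(0,1)$. Among twin-sensor systems with $A^2=0$ and $\tau\le4$, it is PSPACE-hard to distinguish between
$$\alpha^*\ge0.99\bar\alpha\qquad\text{and}\qquad\alpha^*\le\bar\alpha/(\rho\tau)^{1-\varepsilon}.\tag{6}$$

Part (i) needs no complexity assumption. For exponentially many steps, the data themselves do not determine the mode.

**Theorem 3 (Fixed Sparsity).** Fix $\rho\ge1$.

(i) There are twin-sensor systems with nilpotent $A$ and arbitrarily large finite $\tau$ for which $\alpha^*\le c_0\bar\alpha/(\rho\tau)$, where $c_0$ is an absolute constant.

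(ii) For each $\varepsilon\in(0,1)$, it is NP-hard to distinguish the two cases in (6) among twin-sensor systems with nilpotent $A$ and this value of $\rho$.

**Corollary 1.** Let $\varepsilon\in(0,1)$ and $c\ge1$. Suppose that a polynomial-time algorithm returns, for every twin-sensor system with nilpotent $A$, a number $\hat\alpha$ with
$$\alpha^*\le\hat\alpha\le c\,(\rho\tau)^{1-\varepsilon}\alpha^*.$$
Then P = PSPACE. If it does so for one fixed $\rho$, then P = NP. For $\varepsilon=0$ and $c=2$, such an algorithm exists.

*Proof.* The reductions for Theorems 2 and 3 produce systems with $|\bar\alpha-1|\le0.002$ and $(\rho\tau)^{1-\varepsilon}=O(\Gamma/\mu)$. They satisfy either $\alpha^*\ge0.99\bar\alpha$ or $\alpha^*\le\bar\alpha/\Gamma$. Thus $\hat\alpha\ge0.98$ in the first case and $\hat\alpha=O(1/\mu)$ in the second, which separates them for large $\mu$.

For nilpotent $A$, (5) is constant for $k\ge n$. A rational number in $[\bar\alpha,2\bar\alpha]$ is therefore computable in polynomial time. Theorem 1 and Proposition 1 give the last claim. ∎

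**Remark 2.** The construction for Theorem 2 uses persistent process noise, whereas Theorem 3 encodes the formula in the initial transient. The masks built in both proofs have $v=0$, so both explanations of the data are $\alpha$-persistent. Knowing $\alpha$ would not help an observer on these systems.

### B. Exact Conditions

**Theorem 4 (Undecidability).** There are fixed rational matrices $A,G^1,G^2,C_0,C_1$, with $A$ nilpotent, that have the following property. For an integer $\nu\ge0$, consider the two-mode system (1) with
$$\rho=1,\qquad H^1=H^2=0,\qquad C=C_0+2^{-\nu}C_1,\qquad \delta_0=\eta_w=\eta_v=\tfrac12 .$$
Both modes are strongly detectable and satisfy $CG^q\ne0$. Given $\nu$, it is undecidable whether the system is $1$-mode detectable. On the detectable instances, $K(1)$ is not bounded by any computable function of $\nu$.

Consequently, no computable stopping rule for a search over horizons is correct on all instances. Theorem 4 concerns an exact magnitude, while Theorems 2 and 3 show what remains hard with a wide margin.

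## V. Illustrative Example

Take a twin-sensor system with $n=2$, $A=0$, $\delta_0=\eta_w=1/2$ and
$$\bar C_i=\begin{bmatrix}\cos(\pi i/\rho)&\sin(\pi i/\rho)\end{bmatrix},\qquad i=1,\dots,\rho.$$
As $\eta_v\to0$, (3) and (5) give $\tau\to1$ and $\bar\alpha\to1$.

The lines $\bar C_ix=0$ divide the unit disc into $2\rho$ equal sectors. The best mask places the state at a unit vector bisecting one of them, so $\alpha^*\to\sin(\pi/2\rho)$. The lower bound in Theorem 1 tends to $1/\rho$. In this limit it is exact for $\rho=1$ and within a factor $\pi/2$ for every $\rho$.

## VI. Conclusion

For persistent attacks and residuals with finite effective memory, no sound observer improves on least-squares residual thresholds by more than a factor $\rho\tau$. Some systems allow an improvement of this order. However, even a 1% improvement can require exponentially many measurements and is PSPACE-hard to certify, and exact mode detectability is undecidable. Bounding $\tau$ under actuator attacks, for example in terms of invariant zeros, is left open.

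## Appendix: Proofs

### Proof of Proposition 1

We use the exponential weighting argument of [18]. All constants are independent of $K$ and $j=(k,i)$.

The matrix $\mathbb D$ is block diagonal with a fixed block of full column rank, so every index is estimable. Let $\Sigma=\mathbb T\mathbb T^\top$. Then $\Sigma\succeq\eta_v^2I$. By stability, the block of $\Sigma$ linking times $s$ and $s'$ has norm at most $c\beta^{|s-s'|}$ for some $c$ and $\beta<1$.

Hence $\Sigma$ and $\mathbb D^\top\Sigma^{-1}\mathbb D$ have spectra in a fixed compact subset of $(0,\infty)$, and
$$\mathcal M=\begin{bmatrix}\Sigma&\mathbb D\\ \mathbb D^\top&0\end{bmatrix}$$
has a uniformly bounded inverse. The vector $\lambda_j$ is the first component of $\mathcal M^{-1}(0,\mathbf e_j)$, where $\mathbf e_j$ is the coordinate vector of $j$.

Let $W$ multiply all coordinates at time $s$ by $\exp(\gamma|s-k|)$. Bounding block row and column sums gives
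$$\|W\mathcal MW^{-1}-\mathcal M\|\le c\sum_{h\in\mathbb Z}\beta^{|h|}\big(\exp(\gamma|h|)-1\big),$$
which tends to zero with $\gamma$. For a small fixed $\gamma>0$, the matrix $W\mathcal M^{-1}W^{-1}$ is therefore uniformly bounded.

Since $W$ fixes $(0,\mathbf e_j)$, the blocks of $\lambda_j$ decay exponentially away from time $k$, with uniform constants. By stability, so do those of $a_j=\mathbb T^\top\lambda_j$. Finally, $\|a_j\|\ge\eta_v\|\lambda_j\|\ge\eta_v/\|\mathbb D\|$. The sums in (3) are thus uniformly bounded. ∎

### Proof of Lemma 2

Besides $\xi(1)$, the vector $\xi$ has a reference coordinate $s$, a coordinate $u_i$ for each Boolean variable, and three coordinates $c_{h,1},c_{h,2},c_{h,3}$ for each clause $h$. Primes denote the coordinates of $\xi'$. Represent the literals $z_i,\neg z_i,z_i',\neg z_i'$ by $u_i,-u_i,u_i',-u_i'$.

Consider the following $4\mu+1$ pairs of forms $(g,\tilde g)$:

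- $(s,s')$;
- the form of the $i$th literal of clause $h$, paired with $c'_{h,i}$;
- $(c'_{h,1}+c'_{h,2}+c'_{h,3},\,s')$ for each clause $h$.

Let $L=4\Lambda\Gamma$. The forms $f_2,\dots,f_R$ are
$$\Lambda\big((1-\ell/L)\,g+(\ell/L)\,\tilde g\big),\qquad \ell=0,\dots,L,\tag{7}$$
over all pairs. Each pair has disjoint supports and norms in $[1,\sqrt3]$. The norms of the forms (7) therefore lie in $[\Lambda/\sqrt2,\sqrt3\Lambda]$.

(a) In $\xi_k$, set $s=1/\Lambda$, and set $u_i=1/\Lambda$ or $-1/\Lambda$ according as $z_k(i)$ is true or false. For $k\ge1$, set $\xi_k(1)=0.995$. Also set $c_{h,i}=3/\Lambda$ or $-1/\Lambda$ according as its literal is true or false at $(z_{k-1},z_k)$. The remaining coordinates of $\xi_0$ are zero.

The coordinates other than the first have norm at most $3m/\Lambda=0.005$, which gives the norm bounds. Every clause has a true literal, so its sum is at least $1/\Lambda$. In each pair, both forms thus have the same sign and magnitude at least $1/\Lambda$. All forms (7) then have magnitude at least $1$, and $f_1=0.995$.

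(b) At each $(\xi_{k-1},\xi_k)$ we have $|g-\tilde g|<3$. Consecutive values in (7) differ by less than $3\Lambda/L<1/\Gamma$. Each has magnitude at least $1/(2\Gamma)$, so they all have the same sign. In particular, $g$ and $\tilde g$ have the same nonzero sign.

The sign of $s$ is therefore constant in time. Negating all $\xi_k$ if necessary, assume that it is positive. Declare $z_k(i)$ true when $u_i>0$ in $\xi_k$. At each step, every clause has a positive $c'_{h,i}$, and the corresponding literal is true. ∎

### Proof of Theorem 2

Take the forms of Lemma 2, $\rho=R$ and $M=6\Lambda\Gamma$. The state is $x=(x^0,x^1)\in\mathbb R^m\times\mathbb R^m$, with
$$x^0_{k+1}=w^0_k,\qquad x^1_{k+1}=Mx^0_k+w^1_k,\qquad \bar C_rx=f_r(x^1/M,\,x^0).$$
Set $\delta_0=M$, $\eta_w=1/2$ and $\eta_v=1/(2M)$.

Since $A^2=0$, each $a_j$ has at most three nonzero blocks, so each term in (3) is at most $\sqrt3$. Each block affects at most two times. Hence $\tau\le2\sqrt3<4$.

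Split $f_r=(f_r^-,f_r^+)$ according to its two arguments. Then $\bar C_r=(f_r^+,f_r^-/M)$ and $\bar C_rA=(f_r^-,0)$. By (5), $2\delta_{(k,r)}\ge\|f_r\|+1/M$ for all $k$, with equality for $k=r=1$. Thus $\bar\alpha=1+1/M$, and $K(\alpha)\le1$ for $\alpha>\bar\alpha$.

Let $T\le\infty$ be the supremum of the numbers of steps of paths of $\Phi$. We claim that
$$T\le K(\alpha)\le T+2\qquad\text{for }\ \bar\alpha/\Gamma\le\alpha\le0.99\bar\alpha.\tag{8}$$

Given a path with $K+1$ steps, index the vectors from Lemma 2(a) as $\xi_{-1},\dots,\xi_K$. Take $x_0=(\xi_0,M\xi_{-1})$, $w_k=(\xi_{k+1},0)$ and $v=0$. This noise is within twice the bounds, and the readings are $f_r(\xi_{k-1},\xi_k)$. We obtain a mask with horizon $K$ and level $0.995\ge0.99\bar\alpha$. This proves the left inequality.

Conversely, take a mask with level at least $1/\Gamma$ and horizon $K\ge2$. The vectors $\xi_k=x_k^0$, $1\le k\le K$, lie in the unit ball. For $k\ge2$, reading $r$ differs from $f_r(\xi_{k-1},\xi_k)$ by at most $(2\Lambda+1)/M\le1/(2\Gamma)$. Lemma 2(b) gives a path with $K-1$ steps. This proves the right inequality.

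(i) Let $z$ consist of bits $\beta_1,\dots,\beta_B$ and carries $\gamma_1,\dots,\gamma_{B+1}$. Let $\Phi$ express
$$\gamma_1=1,\qquad \gamma_{i+1}=\gamma_i\wedge\beta_i,\qquad \beta_i'=\beta_i\oplus\gamma_i,\qquad \gamma_{B+1}=0 .$$
This takes $O(B)$ clauses and describes a binary increment without overflow. Hence $T=2^B-1$, and (8) applies.

(ii) Deciding whether a 3-CNF formula $\Phi(z,z')$ has an infinite path is PSPACE-complete [15]. There are finitely many assignments, so an infinite path exists exactly when $T=\infty$. By (8), $\alpha^*\ge0.99\bar\alpha$ in that case, and $\alpha^*\le\bar\alpha/\Gamma$ otherwise.

Choose $\Gamma=\mu^{\lceil3/\varepsilon\rceil}$. The construction takes polynomial time, and
$$(\rho\tau)^{1-\varepsilon}=O(\mu^2\Gamma^{1-\varepsilon})=O(\Gamma/\mu).\tag{9}$$
This is at most $\Gamma$ once $\mu$ is large, which can be arranged by repeating clauses. ∎

### Proof of Theorem 3

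We spread the forms of Lemma 2 over time. Let
$$N=\lceil R/\rho\rceil,\qquad \kappa=\frac1{1000\Gamma},\qquad \eta=\frac{\kappa}{3\Lambda N}.$$
Arrange $f_1,\dots,f_R$, with repetitions if needed, as the rows of $F_0,\dots,F_{N-1}\in\mathbb R^{\rho\times2m}$. Let every row of $F_N$ be $f_1/\eta$. The state is $(x^0,\dots,x^N)$, where $x^h\in\mathbb R^{2m}$, and
$$x^0_{k+1}=w^0_k,\qquad x^h_{k+1}=\eta^{-2}x^{h-1}_k+w^h_k\quad(h\ge1),\qquad \bar Cx=\sum_{h=0}^N\eta^{2h}F_hx^h .$$
Set $\delta_0=1/2$ and $\eta_w=\eta_v=\eta/2$. Then $A^{N+1}=0$ and
$$\bar CA^kx=\sum_{h=0}^{N-k}\eta^{2h}F_{k+h}x^h,\qquad k\le N.$$
All rows of all $F_h$ have norm at most $1/\eta$. In each row of $\bar CA^k$, the terms with $h\ge1$ therefore have total norm at most $2\eta$.

Split $a_{(k,i)}$ into a main part and a remainder. The main part is:

- for $k\le N$, half of row $i$ of $F_k$, acting on the $x^0$ component of the initial block;
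- for $k>N$, the form $f_1/2$, acting on the $w^0$ component of the block of $w_{k-1-N}$.

The remainder has norm at most $\eta$ on the initial block, $2\Lambda\eta$ on each of the at most $N$ most recent $w$ blocks, $\eta$ on the preceding $w$ block, and $\eta/2$ on the block of $v_k$. Its block norms sum to at most $3\Lambda N\eta=\kappa$.

Every main part has norm at least $1/2$, with equality for $k>N$. Hence $|\bar\alpha-1|\le2\kappa$ and $\delta_j\le2\|a_j\|$. Each block affects at most $N+1$ times, so
$$\rho\tau\le2\rho(N+1)\le2R+4\rho.\tag{10}$$
For noise within twice the bounds, the remainder changes a reading by at most $2\kappa$.

Suppose that $\Phi$ is satisfiable, so that it has a path with one step. Take $x_0^0=(\xi_0,\xi_1)$ from Lemma 2(a), take $w_k^0=\eta f_1^\top$ for all $k$, and set all other noise to zero. Every main part contributes at least $0.995$ in magnitude, at every time. Thus
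$$\alpha^*\ge0.995-2\kappa\ge0.99\bar\alpha.$$

Suppose that $\Phi$ is unsatisfiable. By Lemma 2(b), for every $x_0^0$ in the unit ball, some $f_r(x_0^0)$ has magnitude below $1/(2\Gamma)$. Some reading before time $N$ then has magnitude below $1/(2\Gamma)+2\kappa\le\bar\alpha/\Gamma$. Thus $\alpha^*\le\bar\alpha/\Gamma$.

(i) Fix one unsatisfiable formula and let $\Gamma\ge\rho$. By (10), $\rho\tau\le c_0\Gamma$ for an absolute constant $c_0$. Hence $\alpha^*\le c_0\bar\alpha/(\rho\tau)$. Theorem 1 gives $\tau\ge\Gamma/\rho$, which is unbounded as $\Gamma$ grows.

(ii) Take $\Gamma=\mu^{\lceil3/\varepsilon\rceil}$. The dimensions and bit lengths are polynomial in $\mu$, and (10) gives (9). This is the required reduction from 3-SAT. ∎

### Proof of Theorem 4

The attack will have to spell out the run of a counter machine. The obstacle is that noise enters every state and output and could corrupt the run. We prevent this by forcing every mask to spend all of its process noise on a separate train of pulses.

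*Step 1: Encoding the machine.* By [16], there is a fixed deterministic two-counter machine whose halting problem from counters $(\nu,0)$ is undecidable. Number its instructions $1,\dots,S$, starting with the initial one. Encode instruction $\iota$ and counters $\nu_1,\nu_2$ as
$$c=(\iota,\ 1+2^{-\nu_1},\ 1+2^{-\nu_2}).$$

Each branch of each non-halting instruction defines a rational polyhedron of pairs $(c,c')$. It fixes $c(1)$ and $c'(1)$ and copies the unaffected counter. For an operation on the first counter, it also imposes:

- for an increment, $c'(2)=(c(2)+1)/2$;
- for a zero branch, $c(2)=c'(2)=2$;
- for a decrement, $c(2)\le3/2$ and $c'(2)=2c(2)-1$.

The second counter is treated in the same way. Add the starting polyhedron $\{c=0,\ c'=(1,1+\theta,2)\}$, where $\theta=2^{-\nu}$. Call the resulting polyhedra $\Pi_1,\dots,\Pi_J$. A chain $0=c_{-1},c_0,\dots,c_T$ with consecutive pairs in their union exists exactly when the machine runs for at least $T$ steps.

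Describe each $\Pi_h$ by affine inequalities $\ell(c,c')\ge0$. Choose an integer $U$ that bounds all $|\ell|$ on $[0,S+2]^6$ for all $\theta\in[0,1]$. For $\sigma\in\mathbb R^J$, let $\phi_1,\dots,\phi_I$ be the affine functions
$$\ell(c,c')+U(1-\sigma(h))\quad\text{for each inequality $\ell$ of each }\Pi_h,\qquad\text{and}\qquad\sum_h\sigma(h)+J-2 .$$

A *frame* is a vector $X=(c,\sigma,\zeta)\in\mathbb R^{3+J+I}$. For $\gamma\in(0,1]$, impose $\zeta_s(i)=1+\gamma\phi_i(c_{s-1},c_s,\sigma_s)$ for all $i$. These equations have the form
$$EX_s+FX_{s-1}=g,\qquad X_{-1}=0.\tag{11}$$
Only $g$ depends on $\theta$, and it does so affinely. The entries of $E,F,g$ are bounded uniformly in $\theta$ and $\gamma$. We need two facts.

(F1) *If the machine runs for at least $T$ steps, then (11) has a solution $X_0,\dots,X_T$ whose entries have magnitudes in $[1,R_0]$, where $R_0$ is independent of $\theta,\gamma,T$.*

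Indeed, use the encoded run, with $\sigma_s(h)=1$ for the polyhedron in use and $\sigma_s(h)=-1$ otherwise. All $\phi_i$ are then nonnegative and uniformly bounded.

(F2) *For each $R_1$, there is a rational $\gamma\in(0,1]$, independent of $\theta$, with the following property. If (11) has a solution $X_0,\dots,X_T$ whose entries have magnitudes in $[1,R_1]$, the machine runs for at least $T$ steps.*

Choose $\gamma$ so that $\gamma|\phi_i|<2$ whenever all arguments are bounded by $R_1$. Then $\zeta_s(i)>-1$, so $\zeta_s(i)\ge1$ and $\phi_i\ge0$. The last of these inequalities excludes $\sigma_s(h)\le-1$ for all $h$. Hence $\sigma_s(h)\ge1$ for some $h$, and the other inequalities give $(c_{s-1},c_s)\in\Pi_h$.

*Step 2: The plant.* Let $P=\dim X+2$ and $M=P+3$. The state is
$$x=(\beta,p,z)\in\mathbb R\times\mathbb R^{P+1}\times\mathbb R^{2P}.$$
Write $e$ and $e'$ for the signals on the actuators of modes 1 and 2. Apart from the additive noise, the dynamics are
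$$
\begin{aligned}
\beta_{k+1}&=M'e'_k,\\
p_{k+1}&=(Me_k+\beta_k,\ p_k(1),\dots,p_k(P)),\\
z_{k+1}&=(e_k,\ z_k(1),\dots,z_k(2P-1)).
\end{aligned}
$$
The matrix $A$ is nilpotent. Put $\pi=p(P+1)$ and
$$Z_0z=(z(P-1),\dots,z(2)),\qquad Z_1z=(z(2P-1),\dots,z(P+2)).$$
The output map is $Cx=(\pi,\ \kappa\Psi x)$, where
$$\Psi x=\big(p(1)-(P+1)\pi,\ \ z(1)-\pi,\ \ \beta+M\pi,\ \ EZ_0z+FZ_1z-g\pi\big).$$

The rational number $\kappa>0$ is chosen in Step 3, independently of $\theta$, $\gamma$ and $M'$. We then take $\gamma$ from (F2) with $R_1=1+1/\kappa$, and set $M'=M+2+1/\kappa$. Thus only $C$ depends on $\theta$, and it does so affinely.

Without noise, zero output forces $\pi=z(1)=\beta=0$ at all times. Both inputs then vanish and the state reaches zero. This proves strong detectability. The second and third components of $\Psi$ show that $CG^1\neq0$ and $CG^2\ne0$.

In a mask, $x_0$ and all $w_k$ lie in the unit ball, and $\|Cx_k\|\le1$. The pair $(2,1)$ has no mask with level $1$ and horizon $1$. Indeed, $|e_0'|\ge1$ gives $|\beta_1|\ge M'-1$, whereas $\|Cx_1\|\le1$ gives $|\beta_1|\le M+1/\kappa$.

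Let $k_s=(s+1)P+1$ for $s\ge0$. We show that the pair $(1,2)$ has a mask with level $1$ and horizon $k_T$ exactly when the machine runs for at least $T$ steps.

*Step 3: A run gives a mask.* Take the frames from (F1). Set $e_k=1$ for $k\equiv0,1\pmod P$, and
$$(e_{sP+2},\dots,e_{sP+P-1})=X_s.\tag{12}$$
Take $x_0=(-1,0,0)$. Let each $w_k$ have a single nonzero entry, equal to $-1$, placed as follows:

- $w_{h-1}$ acts on $p(h)$, for $1\le h\le P+1$;
- $w_{k_s+h-1}$ acts on $p(h+1)$, for $1\le h\le P$ and $s\ge0$.

Choose $e'$ so that, for $k\ge1$, the quantity $Me_k+\beta_k$ equals $P+1$ when $P$ divides $k$, and equals $0$ otherwise.

A pulse of height $P+1$ then enters $p$ at each time $k\equiv1\pmod P$ and loses one unit per step. Hence $\pi_k=1$ at the times $k_s$, and $\pi_k=0$ at all other times. At time $k_s$,
$$p(1)=P+1,\qquad z(1)=1,\qquad \beta=-M,\qquad Z_0z=X_s,\qquad Z_1z=X_{s-1}.$$
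By (11), $Cx_{k_s}=(1,0)$.

At all other times, $\|\Psi x_k\|$ is bounded by a constant that depends only on $P$, $R_0$ and the uniform bounds on $E$ and $F$. Choose $\kappa$ at most the reciprocal of this constant. Then $\|Cx_k\|\le1$ for all $k\le k_T$, and $v_k=-Cx_k$ completes the mask.

*Step 4: A mask gives a run.* Negating the mask if necessary, assume that $e_0\ge1$. Write $w^p$ for the part of $w$ that enters $p$. Then
$$\pi_{k_0}=Me_0+\beta_0+\sum_{h=1}^{P+1}w^p_{h-1}(h)\ \ge\ M-1-(P+1)=1 .$$
Since $\|Cx_{k_0}\|\le1$, equality holds and $\Psi x_{k_0}=0$. Equality forces $\beta_0$ and every displayed noise entry to be $-1$. Because $x_0,w_0,\dots,w_P$ lie in Euclidean unit balls, all their other entries vanish.

Suppose that $\pi_{k_s}=1$ and $\Psi x_{k_s}=0$ for some $s<T$. Then $p_{k_s}(1)=P+1$, so
$$\pi_{k_{s+1}}=P+1+\sum_{h=1}^{P}w^p_{k_s+h-1}(h+1)\ge1 .$$
Again equality holds and $\Psi x_{k_{s+1}}=0$. All other entries of $w_{k_s},\dots,w_{k_{s+1}-1}$ vanish.

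By induction, the register $z$ starts at zero and is noise-free up to time $k_T$. The frames defined by (12) therefore satisfy (11), by the last component of $\Psi x_{k_s}=0$. Moreover, for $1\le k\le k_T$, the bound $\|Cx_k\|\le1$ gives
$$1\le|e_{k-1}|=|z_k(1)|\le1+1/\kappa=R_1.$$
By (F2), the machine runs for at least $T$ steps.

By Lemma 1, $K(1)>k_T$ exactly when the machine runs for at least $T$ steps. The system is thus $1$-mode detectable exactly when the machine halts, which is undecidable. A computable bound on the finite values of $K(1)$ would bound the halting time and decide halting, so no such bound exists. ∎
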